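# How many solutions of a convex semidefinite program can attract the semismooth Newton method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected semismooth Newton method of Feng, Ding and Li relies on a single nonsingular element of the generalized Jacobian, so it can converge quadratically to KKT points that are not isolated. We ask how many KKT points of one linearly constrained convex semidefinite program can have such an element. For a matrix constraint of order $n$, the maximum $N(n)$ equals the largest number of vertices of a spectrahedron of order $n$. We determine this number up to a shift of the order by one: $D(n-1)\le N(n)\le D(n)$ for all large $n$, where $D(n)$ is the sum of the degrees of the symmetric determinantal varieties. In particular, $\ln N(n)=c_*n^2+O(n)$ with an explicit constant $c_*=0.10707\ldots$. For vertices of rank $r=o(\sqrt n)$, the degree itself is attained up to a factor $1-o(1)$. The lower bounds come from explicit equations whose solutions are indexed by disjoint lattice paths. We also show that it is NP-hard to decide whether such a KKT point exists.

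**Key words:** semismooth Newton method, generalized Jacobian, semidefinite programming, vertices of spectrahedra, determinantal varieties.

## 1 Introduction

Let $\mathbb X$ and $\mathbb Y$ be Euclidean spaces, and let $\mathbb S^n_+$ be the positive semidefinite cone in the space $\mathbb S^n$ of real symmetric matrices. We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathbb S^n_+ . \tag{1}$$

Here $f:\mathbb X\to\mathbb R$ is convex and twice continuously differentiable, and $h:\mathbb X\to\mathbb Y$ and $g:\mathbb X\to\mathbb S^n$ are affine, with linear parts $\mathcal H$ and $\mathcal G$. We call $n$ the order of the problem. If $\Pi$ denotes the metric projector onto $\mathbb S^n_+$, the Karush–Kuhn–Tucker (KKT) points $Z=(x,\xi,\Gamma)$ are the zeros of

$$F(Z)=\begin{bmatrix}\nabla f(x)+\mathcal H^*\xi+\mathcal G^*\Gamma\\ h(x)\\ -g(x)+\Pi(g(x)+\Gamma)\end{bmatrix}. \tag{2}$$

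The classical theory of the semismooth Newton method [18] assumes that all elements of the Clarke generalized Jacobian $\partial_CF(\overline Z)$ are nonsingular. Then $\overline Z$ is isolated, and by convexity it is the only KKT point.

Feng, Ding and Li [10] added an eigenvalue correction to the method. They proved quadratic convergence as soon as one of two designated elements, $\mathcal U_0$ or $\mathcal U_{\mathcal I}$, is nonsingular. They also showed that, for convex problems, $\partial_CF(\overline Z)$ contains a nonsingular element exactly when the weak second order condition (W-SOC) and the weak strict Robinson constraint qualification (W-SRCQ) hold. These conditions allow a continuum of solutions, of which the method selects special members [10, Example 6]. This raises a question that has no counterpart in the classical theory:

> *How many KKT points of a single problem (1) of order $n$ can have a nonsingular element in their generalized Jacobian?*

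We call such KKT points *Newton points*, and write $N(n)$ for the supremum of their number over all problems of order $n$.

Two recent papers describe these points locally. Bao, Ding, Feng and Li [1] relate the W-SOC and the W-SRCQ to the regularity of $F$ along a stratum of matrices with fixed inertia. For polyhedral projection, Ding, Feng and Li [8] construct nonsingular Jacobians at the extreme points of a lifted polyhedron, and such points always exist. For (1), we show that the corresponding objects are the vertices of a spectrahedron, that is, its points with a full-dimensional normal cone.

The elliptope of order $n$ has $2^{n-1}$ vertices [15], and related examples are treated in [5]. Fawzi and Safey El Din [9] proved the upper bound $2^{n^2}$, even for projections of spectrahedra, and asked whether $2^{\Omega(n^2)}$ vertices can occur. See also [2] on vertex bounds for semidefinite lifts. The natural algebraic bound for vertices of rank $r$ is the degree of the variety of complex symmetric matrices of rank at most $r$:

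$$D(n,r)=\prod_{1\le i\le j\le n-r}\frac{r+i+j-1}{i+j-1},\qquad\text{and we set}\qquad D(n)=\sum_{r=0}^nD(n,r). \tag{3}$$

The degree counts complex solutions, whereas a vertex must be real and semidefinite. The bound is attained for $r=1$ by the elliptope, for $(n,r)=(4,2)$ [7, 16], and, by a certified computation, for $(n,r)=(5,3)$ [4].

In this paper we show that it is nearly attained in every rank. For $1\le r<n$ we construct a spectrahedron with at least

$$\exp\Big(-\frac{3r(r-1)}{2n}\Big)\,D(n,r)$$

vertices of rank $r$. The construction yields

$$D(n-1)\le N(n)\le D(n)\quad\text{for all large }n,\qquad \ln N(n)=c_*n^2+O(n),$$

where $c_*=0.10707\ldots$. For spectrahedra, this gives the exact constant in the exponent considered in [9]. We also find the sharp rate for every prescribed number of equations. All the points that we construct attract the method of [10] quadratically.

The construction borrows three ideas. Obtaining real solutions from a degeneration to coordinate subspaces goes back to Viro's method, as used by Sturmfels [19] and, for positive solutions, by Bihan, Santos and Spaenlehauer [3]. Conca [6] described such a degeneration of the symmetric determinantal varieties by lattice paths. Sturmfels and Sullivant [20] derived it from the rank-one case. The additional ingredient here is a system of equations that controls the inertia of the solutions.

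Section 2 collects the known results that we use. Section 3 identifies Newton points with vertices and proves the upper bound and the hardness result. Section 4 contains the construction, and Section 5 derives the counts. Section 6 concludes.

## 2 Preliminaries

We use the following notation.

- For a convex set $\mathcal S$, $\operatorname{aff}\mathcal S$ is its affine hull and $\operatorname{par}\mathcal S$ is the subspace parallel to it.
- For $X\in\mathbb S^n$, let $T(X)=\{H\in\mathbb S^n\mid u^THv=0\ \ \forall u,v\in\operatorname{Null}(X)\}$.
- Let $m_r=nr-r(r-1)/2$. The matrices of rank $r$ form a manifold of dimension $m_r$ in $\mathbb S^n$, with tangent space $T(X)$ at $X$.

### 2.1 Generalized Jacobians of the KKT mapping

Let $\overline Z=(\overline x,\overline\xi,\overline\Gamma)$ be a KKT point. Write $g(\overline x)+\overline\Gamma=P\operatorname{Diag}(\lambda)P^T$ with $P$ orthogonal, and let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues. By [17, Lemma 11] and [10, Section 3], the elements of $\partial_CF(\overline Z)$ are the maps

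$$\mathcal U(\Delta Z)=\begin{bmatrix}\nabla^2f(\overline x)\Delta x+\mathcal H^*\Delta\xi+\mathcal G^*\Delta\Gamma\\ \mathcal H\Delta x\\ -\mathcal G\Delta x+\mathcal V(\mathcal G\Delta x+\Delta\Gamma)\end{bmatrix}, \tag{4}$$

where, with $\widetilde H=P^THP$ and $\Xi_{ij}=\lambda_i/(\lambda_i-\lambda_j)$ for $(i,j)\in\alpha\times\gamma$,

$$\mathcal V(H)=P\begin{bmatrix}\widetilde H_{\alpha\alpha}&\widetilde H_{\alpha\beta}&\Xi\circ\widetilde H_{\alpha\gamma}\\ \widetilde H_{\beta\alpha}&\mathcal W(\widetilde H_{\beta\beta})&0\\ \Xi^T\circ\widetilde H_{\gamma\alpha}&0&0\end{bmatrix}P^T,\qquad \mathcal W\in\partial_C\Pi_{\mathbb S^{|\beta|}_+}(0). \tag{5}$$

The choices $\mathcal W=0$ and $\mathcal W=\mathcal I$ give the Bouligand elements $\mathcal U_0$ and $\mathcal U_{\mathcal I}$.

**Definition 1.** A KKT point $\overline Z$ is a *Newton point* if $\partial_CF(\overline Z)$ contains a nonsingular element.

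The mapping $\partial_CF$ is locally bounded and has a closed graph. Hence, if any semismooth Newton iteration converges to a KKT point with uniformly bounded inverse Jacobians, its limit is a Newton point.

The *corrected method* [10, Algorithm 1] alternates a Newton step, based on $\mathcal U_0$ or $\mathcal U_{\mathcal I}$, with a change of $\Gamma$ that sets the eigenvalues of $g(x)+\Gamma$ in $[-\delta,\delta]$ to zero. We consider exact Newton steps.

**Proposition 1** ([10, Proposition 5 and Theorem 2]). *Let $\nabla^2f$ be Lipschitz continuous, and let $\mathcal U_l$ be nonsingular at a KKT point $\overline Z$ of (1), where $l\in\{0,\mathcal I\}$. Suppose that $0<\delta<|\lambda_i|$ for all $i\in\alpha\cup\gamma$. Then the corrected method based on $\mathcal U_l$ converges quadratically to $\overline Z$ from all sufficiently close starting points.*

### 2.2 Vertices of spectrahedra

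A *spectrahedron of order $n$* is a nonempty set $\mathcal S=\{x\in\mathbb E\mid g(x)\succeq0\}$, where $\mathbb E$ is a finite-dimensional affine space and $g:\mathbb E\to\mathbb S^n$ is affine with linear part $\mathcal G$. It is *strictly feasible* if $g(x)\succ0$ for some $x$. The *rank* of $x$ is the rank of $g(x)$.

**Definition 2.** A point $\overline x\in\mathcal S$ is a *vertex* if the tangent cone to $\mathcal S$ at $\overline x$ contains no line. It is a *simple vertex* if $\mathcal G$ is injective on $\operatorname{par}\mathbb E$ and $\mathcal G(\operatorname{par}\mathbb E)\oplus T(g(\overline x))=\mathbb S^n$.

The following criterion is essentially known; compare [5].

**Lemma 1.** *A point $\overline x\in\mathcal S$ is a vertex if and only if no nonzero $d\in\operatorname{par}\mathcal S$ satisfies $\mathcal Gd\in T(g(\overline x))$.*

*Proof.* If $d$ and $-d$ are tangent to $\mathcal S$ at $\overline x$, then $d\in\operatorname{par}\mathcal S$ and $u^T(\mathcal Gd)u=0$ for all $u\in\operatorname{Null}(g(\overline x))$. By polarization, $\mathcal Gd\in T(g(\overline x))$.

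Conversely, let $d\in\operatorname{par}\mathcal S$ satisfy $\mathcal Gd\in T(g(\overline x))$. Choose $x^\circ$ in the relative interior of $\mathcal S$. If $g(x^\circ)u=0$, the affine function $u^Tg(\cdot)u$ is nonnegative on $\mathcal S$ and vanishes at $x^\circ$, so it vanishes on $\mathcal S$. Hence $g(\cdot)u=0$ on $\mathcal S$ and on its affine hull. After restricting to $\operatorname{aff}\mathcal S$ and compressing all matrices to the range of $g(x^\circ)$, we may assume $g(x^\circ)\succ0$.

For $\eta>0$ let $d_\eta=\pm d+\eta(x^\circ-\overline x)$. The matrix $\mathcal Gd_\eta$ is positive definite on $\operatorname{Null}(g(\overline x))$, so $\overline x+td_\eta\in\mathcal S$ for small $t>0$. Letting $\eta\to0$ shows that $\pm d$ are tangent. ∎

A simple vertex is therefore a vertex. Its existence implies strict feasibility, because some $\mathcal Gd$ is positive definite on $\operatorname{Null}(g(\overline x))$.

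We need three classical facts.

**Proposition 2.**

(i) *The complex symmetric matrices of order $n$ and rank at most $r$ form an irreducible variety $\mathcal R_r$ of degree $D(n,r)$* ([12, Proposition 12]; see [9, (15)] for the form (3)).

(ii) *An irreducible complex affine variety of degree $D$ meets an affine subspace in at most $D$ isolated points* (Bézout's inequality [13]).

(iii) *There are $D(r+k,r)$ semistandard Young tableaux, including the empty one, with at most $r$ columns and entries in $\{1,\dots,k\}$* (the Bender–Knuth formula [11]).

## 3 Newton points and vertices

Let $V(n)$ be the supremum of the number of vertices of a spectrahedron of order $n$, and let $V(n,r)$ be the same supremum for vertices of rank $r$.

### 3.1 A necessary condition for Newton points

**Proposition 3.** *Suppose that the set $\mathcal K$ of KKT points of (1) is nonempty. Then every Newton point is a vertex of*

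$$\mathcal S=\{(x,\xi,\Gamma)\in\operatorname{aff}\mathcal K\mid g(x)-\Gamma\succeq0\}.$$

*Proof.* We have $\mathcal K\subseteq\mathcal S$ and $\operatorname{par}\mathcal S=\operatorname{par}\mathcal K$. The KKT points are the saddle points of the Lagrangian, so $\mathcal K$ is the product of a convex set of solutions and a convex set of multipliers. For any two of its points,

$$\nabla f(x)=-\mathcal H^*\xi'-\mathcal G^*\Gamma',\qquad g(x)\Gamma'=0.$$

Both sides of the first identity are thus constant on $\mathcal K$. The second identity is affine in each point, so it extends to $\operatorname{aff}\mathcal K$. Consequently, for $\overline Z\in\mathcal K$ and $\Delta Z\in\operatorname{par}\mathcal K$,

$$\nabla^2f(\overline x)\Delta x=0,\qquad \mathcal H^*\Delta\xi+\mathcal G^*\Delta\Gamma=0,\qquad \mathcal H\Delta x=0, \tag{6}$$

$$(\mathcal G\Delta x)\overline\Gamma=0,\qquad g(\overline x)\Delta\Gamma=0,\qquad(\mathcal G\Delta x)\Delta\Gamma=0. \tag{7}$$

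Put $B=P^T(\mathcal G\Delta x)P$ and $E=P^T\Delta\Gamma P$. If $\overline Z$ is not a vertex, Lemma 1 gives such a $\Delta Z\ne0$ with $B_{\beta\beta}=E_{\beta\beta}$. By (7), the rows and columns of $B$ indexed by $\gamma$ vanish, as do those of $E$ indexed by $\alpha$. Therefore

$$0=\langle B,E\rangle=\langle B_{\beta\beta},E_{\beta\beta}\rangle=\|B_{\beta\beta}\|^2.$$

Now (5) gives $\mathcal V(\mathcal G\Delta x+\Delta\Gamma)=\mathcal G\Delta x$ for every $\mathcal W$. Together with (6), this shows that every element of $\partial_CF(\overline Z)$ annihilates $\Delta Z$. ∎

### 3.2 Realizing vertices as Newton points

**Proposition 4.** *Let $\mathcal S=\{x\in\mathbb R^d\mid g(x)=C+\mathcal Gx\succeq0\}$ be strictly feasible.*

(i) *The KKT points of the projection problem*

$$\min_{X\in\mathbb S^n}\ \tfrac12\|X+C\|^2\quad\text{s.t.}\quad\mathcal G^*X=0,\quad X\succeq0 \tag{8}$$

*are $(0,\xi,-g(\xi))$ with $\xi\in\mathcal S$. Such a point is a Newton point if and only if $\xi$ is a vertex, and then $\mathcal U_{\mathcal I}$ is nonsingular.*

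(ii) *If $\overline x$ is a simple vertex, then $\mathcal U_0$ is nonsingular at the KKT point $(\overline x,0)$ of the feasibility problem*

$$\min\ 0\quad\text{s.t.}\quad g(x)\succeq0. \tag{9}$$

*Proof.* (i) The stationarity equation is $X+g(\xi)+\Gamma=0$. The listed points solve the KKT system. The primal solution is unique, so there are no others. At each of them $\alpha=\emptyset$.

Suppose that $\mathcal U_{\mathcal I}(\Delta X,\Delta\xi,\Delta\Gamma)=0$. Then

$$\Delta X+\mathcal G\Delta\xi+\Delta\Gamma=0,\qquad\mathcal G^*\Delta X=0,\qquad \Delta X\in T(g(\xi))^\perp,\qquad\Delta\Gamma\in T(g(\xi)).$$

Taking the inner product of the first equation with $\Delta X$ gives $\Delta X=0$. Hence $\mathcal G\Delta\xi=-\Delta\Gamma\in T(g(\xi))$. If $\xi$ is a vertex, Lemma 1 yields $\Delta\xi=0$ and $\Delta\Gamma=0$. Otherwise Lemma 1 provides $\Delta\xi\neq0$ such that $(0,\Delta\xi,-\mathcal G\Delta\xi)$ lies in the kernel of every map (4).

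(ii) Here $\gamma=\emptyset$, and the equation $\mathcal U_0(\Delta x,\Delta\Gamma)=0$ means

$$\mathcal G^*\Delta\Gamma=0,\qquad \mathcal G\Delta x\in T(g(\overline x)),\qquad\Delta\Gamma\in T(g(\overline x))^\perp.$$

Definition 2 forces $\Delta x=0$ and $\Delta\Gamma=0$. ∎

**Theorem 1.** *We have $V(n,r)\le D(n,r)$ for $0\le r\le n$, and $N(n)=V(n)\le D(n)$.*

*Proof.* Let $\mathcal S$ have a vertex. By Lemma 1, $g$ maps $\operatorname{aff}\mathcal S$ bijectively onto an affine space $\mathcal E\subseteq\mathbb S^n$. If $X$ is the image of a vertex of rank $r$, then $\operatorname{par}\mathcal E\cap T(X)=\{0\}$, and this remains true after complexification. The point $X$ is smooth on $\mathcal R_r$, with tangent space $T(X)\otimes\mathbb C$. It is therefore isolated in the intersection of $\mathcal R_r$ with the complexification of $\mathcal E$. Proposition 2 gives $V(n,r)\le D(n,r)$, and hence $V(n)\le D(n)$.

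Proposition 3 gives $N(n)\le V(n)$. Conversely, every spectrahedron of order $n$ is affinely isomorphic to a strictly feasible one: compress as in Lemma 1, and restore the order by appending an identity block. Proposition 4(i) then gives $N(n)\ge V(n)$. ∎

**Remark 1.** The maximum is attained by a problem (8). For one sufficiently small $\delta$, all its $N(n)$ Newton points attract the corrected method quadratically, by Proposition 1. In particular, $N(n)$ is unchanged if Definition 1 uses the Bouligand Jacobian.

**Remark 2.** No finite bound holds for nonlinear concave constraints. Take $f=0$ and

$$g(x)=\operatorname{Diag}(x_2-x_1^2,\ x_2-x_1^2-\sin x_1).$$

At $x=(j\pi,j^2\pi^2)$ with $j\in\mathbb Z$, we have $g(x)=0$ and $g'(x)$ is injective. The element with $\mathcal W=\frac12\mathcal I$ is then nonsingular at the KKT point $(x,0)$.

Unlike in the polyhedral setting of [8], a projection problem may have no Newton point, and this is hard to detect.

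**Proposition 5.** *It is NP-hard to decide whether a problem (8) with rational data has a Newton point.*

*Proof.* We reduce from the partition problem [14]: given positive integers $a_1,\dots,a_s$, are there signs $v_i=\pm1$ with $\sum_i a_iv_i=0$? We may assume $\max_i a_i\le\frac12\sum_i a_i$, since otherwise the answer is no. Put $n=s+1$ and

$$\mathcal S=\Big\{X\in\mathbb S^n_+\ \Big|\ X_{ii}=1\ (i\le s),\ \ \sum_{i,j\le s}a_ia_jX_{ij}+X_{nn}=\tfrac12\Big\}.$$

There is a closed planar polygon with side lengths $a_i$. The Gram matrix $G$ of its unit edge directions satisfies $a^TGa=0$. For small $\eta>0$, the block diagonal matrix with blocks $(1-\eta)G+\eta I$ and $\frac12-\eta\|a\|^2$ is a positive definite point of $\mathcal S$.

By Lemma 1, $X\in\mathcal S$ is a vertex exactly when the linear map defining the $n$ equations is injective on $T(X)$. Since $m_2=2n-1>n$, a vertex has the form $X=vv^T$. Feasibility then forces $v_i=\pm1$ for $i\le s$, $\sum_{i\le s}a_iv_i=0$, and $v_n^2=\frac12$.

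Conversely, let $v$ be such a vector. Then $T(vv^T)=\{vw^T+wv^T\mid w\in\mathbb R^n\}$. The homogeneous equations give first $w_1=\dots=w_s=0$ and then $w_n=0$, so $vv^T$ is a vertex. Finally, parametrize the solution set of the equations rationally and apply Proposition 4(i). ∎

## 4 Spectrahedra that nearly attain the degree

Throughout this section, $1\le r\le n-1$ and $k=n-r$.

### 4.1 Families of lattice paths

A *cell* is a pair $(i,j)$ with $1\le i\le j\le n$. Its *row* is $i$ and its *level* is $j-i$. A *path* is a sequence of cells $(i_\ell,j_\ell)$, $\ell=0,\dots,L$, which starts on level $0$ and in which each step goes from $(i,j)$ to $(i,j+1)$ or to $(i-1,j)$.

A *family* consists of $r$ pairwise disjoint paths such that path $a$ ends with the cells

$$(a,a+k),\ (a,a+k+1),\ \dots,\ (a,n).$$

It has $r_\ell=\min\{r,n-\ell\}$ cells on level $\ell$, and $\sum_\ell r_\ell=m_r$ cells in total. A *stem* is a family with its cells on level $0$ removed.

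**Lemma 2.** *There are $D(n,r)$ families and $D(n-1,r)$ stems. A family is determined by its set of cells.*

*Proof.* Follow path $a$ downward from level $k$. Let $J_a\subseteq\{1,\dots,k\}$ be the set of steps at which its row increases. On level $k-t$ its row is $a+|J_a\cap[1,t]|$.

The difference between the rows of two paths changes by at most one per step. Disjoint paths therefore keep their order, which proves the last assertion. It also shows that disjointness is equivalent to

$$|J_a\cap[1,t]|\le|J_{a+1}\cap[1,t]|\qquad\text{for all }a<r\text{ and }t\le k.$$

This says that $J_r,\dots,J_1$, each written in increasing order, are the columns of a semistandard tableau. Stems correspond in the same way to tableaux with entries at most $k-1$. Apply Proposition 2(iii). ∎

We identify a family with its set of cells $\sigma$. Let $\mathbb S^n_\sigma$ be the space of symmetric matrices whose entries vanish at all cells outside $\sigma$.

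### 4.2 From families to vertices

For $\varepsilon>0$ define a linear bijection $\mathcal D_\varepsilon$ of $\mathbb S^n$ by

$$(\mathcal D_\varepsilon Y)_{ij}=\varepsilon^{(i-j)^2}Y_{ij}.$$

Under this scaling, each path carries a limit of rank-one matrices.

**Lemma 3.** *Let $\pi=(i_\ell,j_\ell)_{\ell=0}^L$ be a path, and let $\Omega$ be the set of $y\in\mathbb R^{L+1}$ with $y_0>0$ and all $y_\ell\ne0$. There is a smooth map $\Psi^\pi:\Omega\times\mathbb R\to\mathbb S^n$ with the following properties.*

(i) *The matrix $\Psi^\pi(y,0)$ has the entry $y_\ell$ at $(i_\ell,j_\ell)$ and vanishes at all other cells.*

(ii) *For $\varepsilon>0$, the matrix $\mathcal D_\varepsilon\Psi^\pi(y,\varepsilon)$ is positive semidefinite of rank one.*

*Proof.* For $\varepsilon>0$ define $v\in\mathbb R^n$, supported on $[i_L,j_L]$, by

$$v_{i_0}=\sqrt{y_0},\qquad v_{i_\ell}v_{j_\ell}=\varepsilon^{\ell^2}y_\ell\quad(1\le\ell\le L).$$

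Each equation determines one new coordinate. Thus $v_s=\varepsilon^{\nu_s}\mu_s(y)$ on the support, with integers $\nu_s$ and smooth functions $\mu_s$. Put $\Psi^\pi=\mathcal D_\varepsilon^{-1}(vv^T)$. Its nonzero entries are

$$\varepsilon^{e(s,t)}\mu_s(y)\mu_t(y),\qquad e(s,t)=\nu_s+\nu_t-(s-t)^2.$$

At the cell $(i_\ell,j_\ell)$ we have $e=0$, and the entry equals $y_\ell$. It suffices to show that $e>0$ at all other cells within $[i_L,j_L]^2$. Then $\Psi^\pi$ is a polynomial in $\varepsilon$ and satisfies (i).

We use induction along the path. Consider a step from $(i,j)$ to $(i,j+1)$; the other step is symmetric. For $i\le s\le j+1$,

$$e(s,j+1)-e(s,j)=\nu_{j+1}-\nu_j-2(j-s)-1.$$

The left side vanishes at $s=i$, so it equals $2(s-i)$. Since $e(s,j)\ge0$ for $i\le s\le j$, we obtain $e(s,j+1)>0$ for $i<s\le j$. Finally, $e(j+1,j+1)=e(j,j+1)+2(j+1-i)>0$. ∎

Let $\mathcal A:\mathbb S^n\to\mathbb R^{m_r}$ be linear and let $b\in\mathbb R^{m_r}$. Call a family $\sigma$ *admissible* for $(\mathcal A,b)$ if $\mathcal A$ is bijective on $\mathbb S^n_\sigma$ and the solution $Y^\sigma\in\mathbb S^n_\sigma$ of $\mathcal AY=b$ is nonzero at every cell of $\sigma$ and positive at its $r$ diagonal cells.

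**Proposition 6.** *For all sufficiently small $\varepsilon>0$, the spectrahedron*

$$\mathcal S_\varepsilon=\{X\in\mathbb S^n_+\mid\mathcal A\mathcal D_\varepsilon^{-1}X=b\} \tag{10}$$

*has at least as many simple vertices of rank $r$ as there are admissible families.*

*Proof.* Let $\sigma$ be admissible, with paths $\pi_1,\dots,\pi_r$. For $Y\in\mathbb S^n_\sigma$ near $Y^\sigma$, set

$$\Psi(Y,\varepsilon)=\sum_{a=1}^r\Psi^{\pi_a}(Y|_{\pi_a},\varepsilon).$$

The paths are disjoint, so $\Psi(Y,0)=Y$. By the implicit function theorem, the equation $\mathcal A\Psi(Y,\varepsilon)=b$ has a solution $Y(\varepsilon)\to Y^\sigma$ at which $\mathcal A\Psi'_Y$ is bijective.

Put $X(\varepsilon)=\mathcal D_\varepsilon\Psi(Y(\varepsilon),\varepsilon)$. This matrix belongs to $\mathcal S_\varepsilon$ and has rank at most $r$. It converges to the diagonal part of $Y^\sigma$, which has rank $r$. Its rank is therefore exactly $r$ for small $\varepsilon$.

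Fix such an $\varepsilon$. Near $Y(\varepsilon)$, the map $Y\mapsto\mathcal D_\varepsilon\Psi(Y,\varepsilon)$ takes values in the manifold of rank $r$ matrices. Its derivative at $Y(\varepsilon)$ thus takes values in $T(X(\varepsilon))$. It follows that $\mathcal A\mathcal D_\varepsilon^{-1}$ maps $T(X(\varepsilon))$ onto $\mathbb R^{m_r}$. The dimensions agree, so

$$\operatorname{Null}(\mathcal A\mathcal D_\varepsilon^{-1})\oplus T(X(\varepsilon))=\mathbb S^n,$$

and $X(\varepsilon)$ is a simple vertex. Different families give different vertices, because $\mathcal D_\varepsilon^{-1}X(\varepsilon)$ converges to a matrix with support $\sigma$. ∎

### 4.3 Controlling the signs

Admissibility imposes only $r$ sign conditions, but one pair $(\mathcal A,b)$ must satisfy them for a large share of all families. We achieve this by letting the entries on level $1$ determine the right-hand sides of the equations on level $0$. For $M>1$, let $\mathcal AY=b$ be the following system of $m_r$ equations:

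$$\sum_{i=1}^{n-\ell}M^{si}\,Y_{i,i+\ell}=\begin{cases}1,&s=0,\\0,&1\le s<r_\ell,\end{cases}\qquad 1\le\ell\le n-1, \tag{11}$$

$$\sum_{i=1}^{n}M^{j(i-3/4)}\,Y_{ii}=(-1)^{j-1}\sum_{i=1}^{n-1}M^{(j-1/2)i}\,Y_{i,i+1},\qquad1\le j\le r. \tag{12}$$

For a family, let $p_1<\dots<p_r$ be the rows of its cells on level $1$, and let $q_1<\dots<q_r$ be those on level $0$. Thus $q_a\in\{p_a,p_a+1\}$. Call the family *good* if, for $2\le a\le r$,

$$p_a=p_{a-1}+1\quad\Longrightarrow\quad q_a=p_a+1. \tag{13}$$

**Lemma 4.** *For all sufficiently large $M$, every good family is admissible for (11)–(12).*

*Proof.* There are finitely many families, so it suffices to treat one good family. On each level $\ell\ge1$, (11) is a square Vandermonde system. Its nodes $z_a$ are the distinct positive numbers $M^i$, where $i$ runs through the occupied rows. By Lagrange interpolation at $0$, its unique solution has the nonzero entries $\prod_{c\ne a}(1-z_a/z_c)^{-1}$. In particular, as $M\to\infty$,

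$$Y_{p_a,p_a+1}=(-1)^{a-1}(1+o(1))\,M^{\sum_{c<a}(p_c-p_a)}.$$

The term with $i=p_a$ in the sum on the right of (12) therefore has order $M^{E_{ja}}$, where

$$E_{ja}=\sum_{c<a}p_c+\big(j-a+\tfrac12\big)p_a,\qquad E_{j,a+1}-E_{ja}=\big(j-a-\tfrac12\big)(p_{a+1}-p_a).$$

The exponent has its unique maximum at $a=j$. Hence the right side of (12) equals $(1+o(1))M^{\omega_j}$, where $\omega_j=\sum_{c<j}p_c+p_j/2$.

Set $t_a=q_a-\frac34$ and $\tau_a=\omega_{a+1}-\omega_a=\frac12(p_a+p_{a+1})$. We claim that

$$t_1<\tau_1<t_2<\dots<\tau_{r-1}<t_r. \tag{14}$$

Indeed, $t_a\le p_a+\frac14<\tau_a$. If $p_{a+1}\ge p_a+2$, then $\tau_a\le p_{a+1}-1<t_{a+1}$. If $p_{a+1}=p_a+1$, then (13) gives $t_{a+1}=p_{a+1}+\frac14>\tau_a$.

Substitute $Y_{q_aq_a}=M^{\omega_a-at_a}\zeta_a$ and divide equation $j$ of (12) by $M^{\omega_j}$. We obtain

$$\sum_{a=1}^rM^{\omega_a-\omega_j+(j-a)t_a}\,\zeta_a=1+o(1).$$

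The exponent is zero for $j=a$. It equals $\sum_{c=a}^{j-1}(t_a-\tau_c)$ for $j>a$, and $\sum_{c=j}^{a-1}(\tau_c-t_a)$ for $j<a$. Both sums are negative by (14). The coefficient matrix thus tends to the identity, so for large $M$ there is a unique solution, and each $\zeta_a\to1$.

The whole system is block triangular with invertible diagonal blocks. Its solution is nonzero on the family and positive at the diagonal cells, as required. ∎

To count the good families, define

$$\theta=\theta(n,r)=\frac{D(n,r)}{2^rD(n-1,r)}=2^{-r}\prod_{i=1}^k\frac{r+i+k-1}{i+k-1}=\prod_{s=0}^{r-1}\frac{2k+s}{2k+2s}.$$

Since $\ln(1+x)\le x$,

$$\ln\frac1\theta\le\sum_{s=1}^{r-1}\frac{s}{2k+s}\le\min\Big\{\frac{r^2}{4k},\ \frac{r(r-1)}{n}\Big\}. \tag{15}$$

**Theorem 2.** *Let $1\le r\le n-1$. Choose $M$ sufficiently large and then $\varepsilon>0$ sufficiently small. The spectrahedron (10) defined by (11)–(12) has at least*

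$$\theta^{3/2}D(n,r)\ \ge\ \exp\Big(-\frac{3r(r-1)}{2n}\Big)D(n,r)$$

*simple vertices of rank $r$.*

*Proof.* By Proposition 6 and Lemma 4, it suffices to count good families. For a stem, let $\chi$ be the number of indices $a\ge2$ with $p_a=p_{a-1}+1$. Condition (13) fixes $q_a$ at these indices. Every choice of the remaining $q_a$ gives disjoint paths. The stem therefore extends to exactly $2^{r-\chi}$ good families.

Next we count all its extensions. The rows $p_a$ split into $r-\chi$ maximal runs of consecutive integers. In a run of length $w$, an initial segment takes $q_a=p_a$ and the rest takes $q_a=p_a+1$. This gives $w+1\le2(3/2)^{w-1}$ possibilities. The stem thus has at most $2^r(3/4)^\chi$ extensions.

Let $\mathbf E$ denote the average over all stems. Lemma 2 now gives $\theta\le\mathbf E[(3/4)^\chi]$. Since $(3/4)^{5/2}<1/2$, Jensen's inequality yields

$$\mathbf E[2^{-\chi}]\ge\big(\mathbf E[(3/4)^\chi]\big)^{5/2}\ge\theta^{5/2}.$$

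The number of good families is therefore

$$2^rD(n-1,r)\,\mathbf E[2^{-\chi}]\ge2^r\theta^{5/2}D(n-1,r)=\theta^{3/2}D(n,r).$$

The second bound follows from (15). ∎

**Remark 3.** Parametrize the affine space in (10) by $\mathbb R^{k(k+1)/2}$. By Propositions 1 and 4, each of these vertices gives a point of quadratic attraction for both versions of the corrected method: the one based on $\mathcal U_{\mathcal I}$ for (8), and the one based on $\mathcal U_0$ for (9).

**Remark 4.** The example can be made compact. Let $\mathcal L$ be the linear span of the affine space in (10). At each constructed vertex $X$ we have $\mathcal L\cap T(X)=\mathbb RX$ and $\mathcal L+T(X)=\mathbb S^n$. Hence $X/\operatorname{tr}X$ is a simple vertex of $\{H\in\mathcal L\mid H\succeq0,\ \operatorname{tr}H=1\}$. These points are distinct because $b\ne0$.

## 5 The number of Newton points

Define, with the convention $0\ln0=0$,

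$$\varphi(\kappa)=\tfrac14\big[(1+\kappa)^2\ln(1+\kappa)+(1-\kappa)^2\ln(1-\kappa)-2\kappa^2\ln(4\kappa)\big],\qquad 0\le\kappa\le1.$$

Its derivatives are

$$\varphi'(\kappa)=\tfrac12\ln\frac{(1+\kappa)^{1+\kappa}}{(1-\kappa)^{1-\kappa}(4\kappa)^{2\kappa}},\qquad\varphi''(\kappa)=\tfrac12\ln\frac{1-\kappa^2}{16\kappa^2}.$$

We have $\varphi'(0)=0$ and $\varphi'(1)=-\ln2$, and $\varphi''$ changes sign once, from positive to negative. Thus $\varphi$ is Lipschitz continuous, increases up to a unique maximizer $\kappa_*\in(0,1)$, and then decreases. The inequality $2^{22}>12^6$ gives $\varphi'(3/5)>0$, so $\kappa_*>3/5$. Numerically,

$$\kappa_*=0.6298\ldots,\qquad c_*:=\varphi(\kappa_*)=0.10707\ldots.$$

**Lemma 5.** *For $0\le r\le n$ and $k=n-r$, we have $|\ln D(n,r)-n^2\varphi(k/n)|\le\frac12n\ln2$.*

*Proof.* The cases $r=0$ and $r=n$ are immediate. Otherwise $u(t)=\ln(1+r/t)$ is positive, decreasing and convex. Put

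$$S=\sum_{i,j=1}^ku(i+j-1),\qquad I=\int_0^k\!\!\int_0^ku(x+y)\,dx\,dy.$$

By (3),

$$0\le2\ln D(n,r)-S=\sum_{i=1}^ku(2i-1)\le\sum_{i=1}^ku(i)=\ln\binom nk\le n\ln2.$$

Jensen's inequality on each square $[i-1,i]\times[j-1,j]$ gives $S\le I$. For $i\ge2$, the integral over this square is at most $u(i+j-2)$, which is the term $(i-1,j)$ of $S$. The squares with $i=1$ contribute at most

$$\int_0^ku(y)\,dy=n\ln n-r\ln r-k\ln k\le n\ln2.$$

Hence $0\le I-S\le n\ln2$, and so $|2\ln D(n,r)-I|\le n\ln2$. With $G(t)=\frac12t^2\ln t$, integration gives

$$I=G(r+2k)-2G(n)+G(r)-G(2k)+2G(k)=2n^2\varphi(k/n).\qquad∎$$

**Theorem 3.**

(i) *For all sufficiently large $n$, we have $D(n-1)\le N(n)=V(n)\le D(n)$.*

(ii) *We have $\ln N(n)=c_*n^2+O(n)$.*

(iii) *If $1\le r=o(\sqrt n)$, then $V(n,r)=(1-o(1))\,D(n,r)$.*

*Proof.* (i) By Theorem 1, only the first inequality remains. Choose $r$ maximizing $D(n-1,r)$, so that $D(n-1)\le nD(n-1,r)$. Lemma 5 and the uniqueness of $\kappa_*$ imply $r/n\to1-\kappa_*\in(0,2/5)$. For large $n$ we therefore have $r/k\le2/3$, and (15) gives $\theta\ge e^{-r/6}$. By Theorem 2,

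$$V(n)\ge2^r\theta^{5/2}D(n-1,r)\ge e^{(\ln2-5/12)r}D(n-1,r).$$

Since $r$ grows linearly in $n$, the exponential factor eventually exceeds $n$.

(ii) Lemma 5 and the Lipschitz continuity of $\varphi$ give $\ln D(n)=c_*n^2+O(n)$. Apply (i).

(iii) This follows from Theorems 1 and 2. ∎

Part (i) determines the inverse function up to one unit. For large $v$, the least order of a problem with at least $v$ Newton points is $n_v$ or $n_v+1$, where $n_v=\min\{n\mid D(n)\ge v\}$.

**Example 1.** For $r=1$, the construction gives all $D(n,1)=2^{n-1}$ vertices. For $r=2$, a stem has either four extensions, all good, or three extensions, two of them good. The number of good families is therefore

$$2D(n,2)-4D(n-1,2)=\frac{2n-4}{2n-3}\,D(n,2).$$

The first values are as follows.

| Order $n$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Constructed vertices of rank 2 | 2 | 8 | 30 | 112 | 420 |
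| Upper bound $D(n,2)$ | 3 | 10 | 35 | 126 | 462 |

The construction also gives the sharp rate when the number of equations is limited. Let $V_m(n)$ be the largest number of vertices of a strictly feasible set $\{X\in\mathbb S^n_+\mid\mathcal AX=b\}$ defined by at most $m$ scalar equations.

**Theorem 4.** *Let $\kappa=\max\{\kappa_*^2,\ 1-2m/n^2\}^{1/2}$. Uniformly in $m\ge0$,*

$$\ln V_m(n)=n^2\varphi(\kappa)+O(n).$$

*In particular, $V_m(n)=2^{(1+o(1))m}$ if $m/n\to\infty$ and $m/n^2\to0$.*

*Proof.* At a vertex $X$ of rank $r$, Lemma 1 shows that $\mathcal A$ is injective on $T(X)$, so $m_r\le m$. Conversely, Theorem 2 uses exactly $m_r$ equations. The value $D(n,0)=D(n,n)=1$ is attained by $\mathbb S^n_+$ itself. Theorems 1 and 2 and Lemma 5 thus give

$$\ln V_m(n)=n^2\max\{\varphi(k/n)\mid 0\le k\le n,\ m_{n-k}\le m\}+O(n).$$

The constraint reads $k^2+k\ge n^2+n-2m$. It implies $(k/n)^2\ge1-2m/n^2$, and hence $\varphi(k/n)\le\varphi(\kappa)$. On the other hand, $k=\min\{n,\lceil\kappa n\rceil+1\}$ satisfies the constraint because $\kappa>1/3$, and $|k-\kappa n|\le2$. This proves the first assertion.

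In the stated range, $1-\kappa\sim m/n^2$. The second assertion follows from $\varphi(1)=0$ and $\varphi'(1)=-\ln2$. ∎

## 6 Conclusions

Under classical regularity, a convex semidefinite program has a single KKT point. When only one nonsingular Jacobian element is required, a problem of order $n$ can have $\exp(c_*n^2+O(n))$ KKT points that attract the corrected semismooth Newton method quadratically, and the number of Newton points cannot be larger. The extremal count is governed by the degrees of the symmetric determinantal varieties. A problem may also have no Newton point, and deciding whether it has one is NP-hard.

Several questions remain open. We have not determined the term of order $n$ in $\ln N(n)$, nor the pairs $(n,r)$ for which $V(n,r)=D(n,r)$. Equality can fail: by Lemma 1, a spectrahedron with a vertex of rank $n-1$ has dimension at most one, so $V(n,n-1)=2<n=D(n,n-1)$ for $n\ge3$. Our examples use widely separated scales, and we give no lower bound on the size of their basins of attraction. Finally, the upper bound concerns spectrahedra, and we do not know whether the constant $c_*$ is also sharp for their projections.
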